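\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\llambda}{\boldsymbol{\lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

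\title{Spike-timing-dependent Hebbian learning\\ with many synapses as softmax sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplicative spike-timing-dependent plasticity rule is known to select the most active of $d$ input neurons if the learning rate is much smaller than $1/d$. We determine what happens for learning rates $\alpha=d^{-a}$, $0<a<1$, as $d\to\infty$. One synapse still takes over, but the winner is random. For the rule of Dexheimer, Gaudlitz and Schmidt-Hieber with equal initial weights, an input wins with probability asymptotically proportional to its firing rate raised to the power $1/(1-\sqrt a)$. We also treat the leaky integrate-and-fire neuron from which that rule was derived, without approximating its threshold crossings. There we find the law of the winner and a sharp boundary for the number of fast inputs that are needed for one of them to win. All results follow from a coupling of the learning dynamic with a race between $d$ independent exploding diffusions.
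\end{abstract}

\section{Introduction}

Spike-timing-dependent plasticity (STDP) makes the synapses of a neuron compete \cite{SMA}. What the neuron learns depends on which synapse wins. Dexheimer, Gaudlitz and Schmidt-Hieber \cite{DGS} gave a rigorous answer for a multiplicative rule. They start from an integrate-and-fire neuron with $d$ Poisson inputs, replace it by a reduced model, and show that the reduced model is a noisy gradient descent. From equal initial weights and with a small learning rate $\alpha$, the most active input wins with high probability.

If all inputs have comparable rates and weights, their guarantee requires $\alpha=O(d^{-4})$. A cortical neuron has thousands of synapses, and even $\alpha d\le 1$ is then a severe restriction. We study the regime $\alpha d\gg1$. Here the gradient flow no longer describes learning. The Hebbian drift of a typical synapse is negligible compared with its fluctuations, and it becomes effective only after a rare fluctuation has enlarged the weight by a factor of order $\alpha d$. The outcome thus depends on single-synapse events of probability about $1/d$. Its distribution nevertheless has a closed form.

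Our results are the following.
\begin{enumerate}
\item \textbf{STDP as softmax sampling.} For $\alpha=d^{-a}$, the reduced rule draws its winner from a softmax of the logarithmic initial drives, with inverse temperature $1/(1-\sqrt a)$. The selection time is concentrated and has Gumbel fluctuations (Theorem \ref{thm:red}).
\item \textbf{The integrate-and-fire neuron.} We obtain the law of the winner in the spiking model itself (Theorem \ref{thm:if}), and a sharp boundary for the detection of a sparse group of fast inputs (Theorem \ref{thm:sparse}). Neither depends on the threshold or on the shape of the learning window. The law differs from that of the reduced rule.
\item \textbf{Representation as a race.} For a general class of multiplicative rules, the winner and the selection time agree with those of a race between independent one-dimensional diffusions (Theorem \ref{thm:race}).
\end{enumerate}

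\subsection*{Related literature}

The closest work is \cite{DGS}, from which we take both models. Kempter, Gerstner and van Hemmen \cite{KGH} compare the time scales of drift and diffusion of the weights. Rubin, Lee and Sompolinsky \cite{RLS} compute equilibrium weight distributions, assuming that the correlation between input and output is roughly linear in the weight. Stubenrauch, Auer, Kempter and Lindner \cite{SAKL} derive approximate drift and diffusion coefficients for an integrate-and-fire neuron. They use an exact relation between cross-correlation and response, and our formula \eqref{eq:drift} is of the same kind. Robert and Vignoud \cite{RV} analyse a single synapse by rigorous averaging, and Helson, Tanr\'e and Veltz \cite{HTV} study a mean-field limit. These works describe typical synapses. We are not aware of an earlier limit law for the winning synapse as $d\to\infty$.

Deciding a reinforcement process by independent explosion times goes back to H.~Rubin's embedding for urns, see \cite{Davis,GG}. That embedding is exact. It does not apply here, since all weights fluctuate in every step. The fastest of many diffusing particles is studied in \cite{LL}. Our Lemma \ref{lem:tail} is the Brownian counterpart of a theorem of Buraczewski, Collamore, Damek and Zienkiewicz on perpetuities \cite[Theorem 2.1]{BCDZ}. We include a direct proof of it.

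\subsection{Notation}

\textbf{Linear algebra.} Let $[d]=\{1,\dots,d\}$. The standard basis vectors are $\e_1,\dots,\e_d$. The Euclidean norm is $\|\cdot\|$, and $\|\q\|_1=\sum_j|q_j|$.

\textbf{Asymptotics.} We put $\ell=\log d$. Unless stated otherwise, limits are taken as $d\to\infty$ and inequalities are claimed for large $d$. The constants $c,C>0$ may change from line to line and never depend on $d$ or on the index of a synapse. The symbols $o_\P$ and $O_\P$ refer to convergence and boundedness in probability.

\subsection{The two learning rules}

Input $j\in[d]$ has firing rate $\lambda_j$. Its weight after the $k$th postsynaptic spike is $w_j(k)$, and
\begin{equation}\label{eq:rule}
w_j(k+1)=w_j(k)\big(1+\alpha D_j(k)\big),\qquad k=0,1,\dots
\end{equation}
The relative drives and the spike-triggering probabilities are
\[
q_j(k)=\frac{\lambda_jw_j(k)}{\llambda^\top\w(0)},\qquad \p(k)=\frac{\q(k)}{\|\q(k)\|_1}.
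\]
Throughout, all $\lambda_j$ and all $d\,w_j(0)$ lie in a fixed compact subset of $(0,\infty)$. Thus $q_j(0)=p_j(0)$ is of order $1/d$. We fix $a\in(0,1)$ and set
\[
\alpha=d^{-a},\qquad \gamma=\frac1{1-\sqrt a},\qquad \nu=\frac{\gamma(\gamma-1)}2.
\]

\textbf{The reduced rule} \cite[Section 1.2]{DGS}. Here $\bD(k)=\mathbf B(k)+\bZ(k)$. Given the past, $\mathbf B(k)$ equals $\e_j$ with probability $p_j(k)$. The $Z_j(k)$ are i.i.d., centred, bounded and independent of the past. Their law does not depend on $d$ and has variance $\sigma^2>0$.

\textbf{The integrate-and-fire rule} \cite[Section 2.3]{DGS}. The inputs are independent Poisson processes $N_j$ of rates $\lambda_j$. Measure time from the $k$th postsynaptic spike. The membrane potential and the next spike time are
\[
Y_t=\sum_{j=1}^dw_j(k)\int_{(0,t]}e^{-(t-s)}N_j(\mathrm ds),\qquad T=\inf\{t:Y_t\ge S\},
\]
where $S>0$ is the threshold. At time $T$ the potential is reset to zero and the weights are updated using
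\begin{equation}\label{eq:stdp}
\widetilde D_j=\int_{(0,T]}K_T(s)\,N_j(\mathrm ds),\qquad K_T(s)=\varphi(T-s)-\varphi(s).
\end{equation}
The window $\varphi\colon[0,\infty)\to[0,1]$ is continuously differentiable with $\varphi'<0$. The choice in \cite{DGS} is $\varphi(s)=e^{-s}$. To keep the weights positive, we let $D_j(k)$ be $\widetilde D_j$ truncated at $\pm1/(2\alpha)$. The initial mean drive $m=\llambda^\top\w(0)$ is a constant with $m>S$.

For both rules and a fixed $R>0$, let
\[
k_R=\inf\Big\{k:\max_jq_j(k)\ge R\Big\},
\]
and let the \emph{winner} $J_R$ be the smallest index attaining the maximum at time $k_R$. We put $J_R=0$ if $k_R=\infty$. At time $k_R$, a single synapse supplies $R$ times the initial drive of all synapses together.

\section{The law of the winning synapse}

\subsection{The reduced rule}\label{sec:red}

\begin{theorem}\label{thm:red}
For the reduced rule,
\begin{equation}\label{eq:softmax}
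\sum_{j=1}^d\bigg|\,\P\Big(\lim_{k\to\infty}\p(k)=\e_j\Big)-\frac{p_j(0)^\gamma}{\sum_{i=1}^dp_i(0)^\gamma}\,\bigg|\longrightarrow0.
\end{equation}
Moreover, there are numbers $v_d=2\gamma^{-2}\log d+(2\nu)^{-1}\log\log d+O(1)$ such that, for every $R>0$ and $x\in\R$,
\begin{equation}\label{eq:gumbel}
\P\big(\sigma^2\alpha^2k_R>v_d+x\big)\longrightarrow\exp(-e^{\nu x}).
\end{equation}
\end{theorem}

\begin{remark}
With equal initial weights, the limit law is proportional to $\lambda_j^\gamma$. It does not depend on the law of the noise, or even on its variance. For example, let $\alpha=d^{-1/4}$ and let half of the inputs fire twice as fast as the others. Then $\gamma=2$, and a slow input wins with probability tending to $1/5$. As $a\downarrow0$, the law approaches sampling in proportion to the rates. As $a\uparrow1$, it concentrates on the highest rates. For every $a<1$, any given input, including the most active one, wins with probability tending to zero.
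\end{remark}

\subsection{The integrate-and-fire rule}\label{sec:if}

A neuron with constant drive $m$ fires with period $T_0=\log(m/(m-S))$. Set
\begin{equation}\label{eq:ifconst}
\sigma_j^2=\lambda_j\int_0^{T_0}K_{T_0}(s)^2\dd s,\qquad \chi=\frac m{m-S}\int_0^{T_0}|\varphi'(u)|e^{-u}\dd u.
\end{equation}
We will see that $D_j$ has variance close to $\sigma_j^2$, and mean close to $\chi q_j$ for the weights that matter. For the exponential window, $\chi=\sinh T_0$.

\begin{theorem}\label{thm:if}
Consider the integrate-and-fire rule and let $R>0$. Then $k_R=O_\P(\alpha^{-2}\log d)$, and all weights other than the winner's stay small:
\[
\max_{k\le k_R}\ \max_{j\ne J_R}w_j(k)=O_\P(\alpha).
\]
Suppose further that, for some constant $C_0$, at least $d/\ell^{C_0}$ inputs satisfy $\lambda_j\ge(1-C_0/\ell)\max_i\lambda_i$. Then
\begin{equation}\label{eq:iflaw}
\sum_{j=1}^d\bigg|\,\P(J_R=j)-\frac{p_j(0)^\gamma\,\lambda_j^{\sqrt a\log d}}{\sum_{i=1}^dp_i(0)^\gamma\,\lambda_i^{\sqrt a\log d}}\,\bigg|\longrightarrow0,
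\end{equation}
and \eqref{eq:gumbel} holds with $\sigma=\max_j\sigma_j$ and some $v_d=2\gamma^{-2}\log d+O(\log\log d)$.
\end{theorem}

For large $R$, the winning weight exceeds $S$, so that each spike of the winner fires the neuron. The condition on the rates holds if they are evenly spread over an interval, or if a positive fraction of them is maximal.

The factor $\lambda_j^{\sqrt a\log d}$ makes the spiking neuron much more selective for high rates than the reduced rule. It arises because the variance in \eqref{eq:ifconst} is proportional to $\lambda_j$: fast inputs win mainly because their weights fluctuate more. The next theorem shows how many fast inputs this mechanism needs.

\begin{theorem}\label{thm:sparse}
Consider the integrate-and-fire rule. Fix $\lambda>0$, $r>1$ and $b\in[0,1)$. Let $\lfloor d^b\rfloor$ inputs have rate $r\lambda$, and let all others have rate $\lambda$. Put
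\[
b^*(a,r)=\begin{cases}\dfrac{\big(1+\sqrt a+r(1-\sqrt a)\big)^2}{4r},& r\le\dfrac{1+\sqrt a}{1-\sqrt a},\\[3mm] 1-a,&\text{otherwise.}\end{cases}
\]
For every $R>0$, the probability that $J_R$ is a fast input tends to $1$ if $b>b^*(a,r)$, and to $0$ if $b<b^*(a,r)$.
\end{theorem}

In particular, a group that is polynomially smaller than $\alpha d$ is missed for every fixed rate ratio $r$.

\section{Representation as a race}\label{sec:race}

We now isolate the properties that the two rules share. Consider a Markov chain $q_j(k+1)=q_j(k)(1+\alpha D_j(k))$ on $(0,\infty)^d$ with $\q(0)=\p(0)$. Let $\bD(k)=\bD(\q(k),\omega_k)$, where the $\omega_k$ are i.i.d.\ and $|\alpha D_j|\le1/2$. We write $\E_\q$ for the expectation over one step from the state $\q$.

Given $\kappa>0$, call synapse $j$ \emph{small} if $q_j\le\alpha d^{-4\kappa}$, and let $s_\kappa(\q)$ be the sum of $q_j$ over the small synapses. Given also $\eps_0\in(0,1)$ and $R\ge2$, the state $\q$ is called
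\begin{align*}
&(\kappa,R)\text{-\emph{regular}}&&\text{if}\quad 1-\eps_0\le s_\kappa(\q)\le\|\q\|_1\le R,\\
&\kappa\text{-\emph{diffuse}}&&\text{if}\quad 1-d^{-\kappa}\le s_\kappa(\q)\le\|\q\|_1\le1+d^{-\kappa}.
\end{align*}
A diffuse state is regular and satisfies $\max_jq_j\le2d^{-\kappa}$.

\begin{assumption}\label{ass}
There are constants $\chi>0$ and $\eps_0\in(0,1)$ and a vector $\bZ=\bZ(\omega)$ such that the following holds for all $\kappa>0$, $R\ge2$ and $n\ge2$. The bounds may depend on $\kappa,R,n$, and are uniform in $j$ and $\q$.
\begin{enumerate}
\item[(H1)] $Z_1,\dots,Z_d$ are independent and centred, with variances $\sigma_j^2\ge c$ and $\E|Z_j|^n\le C$.
\item[(H2)] If $\q$ is $(\kappa,R)$-regular, then
\[
\E_\q|D_j|^n\le C,\qquad \E_\q(\q^\top\bD)^2\le C\|\q\|^2,\qquad|\E_\q D_j|\le C(q_j+\alpha d^{-2\kappa}).
\]
If in addition $q_j\ge C\max\{\alpha,\max_{i\ne j}q_i\}$, then $\E_\q D_j\ge cq_j$.
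\item[(H3)] If $\q$ is $\kappa$-diffuse, then
\[
\E_\q D_j=(\chi+o(1))q_j+O(\alpha d^{-2\kappa}),\qquad \E_\q(D_j-Z_j)^2\le Cd^{-\kappa/8}.
\]
\end{enumerate}
\end{assumption}

On the time scale $t=\alpha^2k$, the assumption suggests that $u_j=q_j/\alpha$ follows
\[
\mathrm du_j=\chi u_j^2\dd t+\sigma_ju_j\dd W_j,
\]
with independent standard Brownian motions $W_j$. As for the classical stochastic logistic equation, the solution is explicit. It is $u_j=g_j/(1-A_j)$, where
\[
g_j(t)=\frac{p_j(0)}\alpha\exp\Big(\sigma_jW_j(t)-\frac{\sigma_j^2t}2\Big),\qquad A_j(t)=\chi\int_0^tg_j(u)\dd u.
\]
It explodes at $\tau_j=\inf\{t:A_j(t)=1\}\in(0,\infty]$. Let $\tau=\min_j\tau_j$, and let $J^*$ be the smallest index attaining the minimum.

\begin{theorem}\label{thm:race}
Under Assumption \ref{ass}, the chain can be coupled with independent Brownian motions $W_1,\dots,W_d$ so that, for every $R>0$,
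\[
\P(J_R=J^*)\to1,\qquad\alpha^2k_R=\tau+o_\P(1).
\]
Moreover, $\tau=O_\P(\ell)$, $\ \max_{k\le k_R}\max_{j\ne J_R}q_j(k)=O_\P(\alpha)$, and $\sum_{j\ne J_R}q_j(k_R)=1+o_\P(1)$.
\end{theorem}

The outcome of the race can be computed.

\begin{proposition}\label{prop:law}
Let $\sigma=\max_j\sigma_j$. Suppose that, for some constant $C_0$, at least $d/\ell^{C_0}$ indices satisfy $\sigma_j^2\ge(1-C_0/\ell)\sigma^2$. Let $(\pi_j)$ be the probability vector proportional to $p_j(0)^\gamma\sigma_j^{2\sqrt a\,\ell}$. Then there is $v_d=2\gamma^{-2}\ell+O(\log\ell)$ such that
\[
\sum_j|\P(J^*=j)-\pi_j|\to0,\qquad\P(\sigma^2\tau>v_d+x)\to\exp(-e^{\nu x})\quad\text{for all }x\in\R.
\]
If all $\sigma_j$ are equal, then $v_d=2\gamma^{-2}\ell+(2\nu)^{-1}\log\ell+O(1)$.
\end{proposition}

The proofs are in the appendix. They proceed as follows.
\begin{enumerate}
\item To explode, $\log g_j$ has to climb a distance of about $(1-a)\ell$. For $\sigma_j=1$, the first of $d$ competitors does so at time about $2\ell/\gamma^2$, with a Brownian path of slope $\gamma$. A head start $z$ multiplies the probability of such a path by $e^{\gamma z}$. This explains the exponent in \eqref{eq:softmax}.
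\item A Cameron--Martin shift shows that the race has no near ties and few serious competitors, for any profile of variances.
\item While the state is diffuse, $q_j$ is close to $\alpha g_je^{h_j}$, where $h_j$ is the accumulated Hebbian drift. Summation gives $e^{-h_j}\approx1-A_j$. The state stays diffuse because the serious competitors carry little drive.
\item Once the leader exceeds a large multiple of $\alpha$, it reaches $R$ before the others can move.
\item For the spiking neuron, Mecke's formula expresses the drift through the advance of the output spike caused by one extra input spike. The small synapses act as an almost steady current, which lets us compute this advance.
\end{enumerate}

\section{Extensions, discussion and limitations}

\textbf{The range of learning rates.} For the reduced rule, the sampling regime ends at $a=1$. Indeed, let $a>1$ and $p_1(0)\ge(1+\delta)^2\max_{j\ge2}p_j(0)$ for a fixed $\delta>0$. Put $V=\sum_{j\ge2}((1+\delta)p_j/p_1)^\vartheta$ with $\vartheta=2\ell/\log(1+\delta)$, so that $V(0)\le1/d$. While $V\le1$, we have $p_1-p_j\ge c/d$. One step then multiplies the conditional mean of $V$ by at most $1-c\vartheta\alpha/d+C\vartheta^2\alpha^2<1$. Hence $\p(k)\to\e_1$ with probability at least $1-1/d$. We do not treat the case $a=1$, or a learning rate that stays fixed as $d$ grows.

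\textbf{Unequal noise.} Assumption \ref{ass} also holds for the reduced rule if the $Z_j$ are independent, centred and uniformly bounded, with different variances bounded away from zero. Suppose that half of the synapses have variance $\sigma^2$ and the others a fixed smaller variance. By Theorem \ref{thm:race} and Proposition \ref{prop:law}, the winner belongs to the noisier half with probability tending to one. This remains true if that half fires a hundred times more slowly. Multiplicative fluctuations of spine sizes have been observed in vivo \cite{LKR}. In the present model, such fluctuations determine what is learned.

\textbf{Scope of the spiking model.} We assume independent inputs, a mean drive above threshold, and equal windows for potentiation and depression. We follow the weights until one of them reaches an arbitrary fixed size. Saturation and homeostasis after that time are not modelled.

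\textbf{Finite $d$.} The results are asymptotic. The large parameter in the race is $\log d$, so convergence may be slow, and we give no error bounds for a given $d$.

\appendix
\section{Technical Appendix}

Besides textbook facts on martingales and Brownian motion, we use the following four results.
\begin{enumerate}
\item[(T1)] \emph{Dufresne's identity} \cite{Duf}. For $\mu>0$, the integral $\int_0^\infty e^{W(u)-\mu u}\dd u$ has the law of $2/G$, where $G$ is Gamma distributed with shape $2\mu$ and scale $1$.
\item[(T2)] \emph{Sakhanenko's coupling} \cite{Sak}, see also \cite{Shao}. Let $n>2$. Independent centred variables $\xi_1,\dots,\xi_N$ can be coupled with independent centred Gaussian variables $\xi_i'$ of the same variances so that $\E\max_k|\sum_{i\le k}(\xi_i-\xi_i')|^n\le C_n\sum_i\E|\xi_i|^n$.
\item[(T3)] \emph{The Burkholder--Rosenthal inequality} \cite{Burk}. For martingale differences $\xi_i$ and $n\ge2$,
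\[
\E\max_k\Big|\sum_{i\le k}\xi_i\Big|^n\le C_n\,\E\Big(\sum_i\E[\xi_i^2\mid\mathcal F_{i-1}]\Big)^{n/2}+C_n\sum_i\E|\xi_i|^n.
\]
\item[(T4)] \emph{Mecke's formula} \cite[Theorem 4.1]{LP}. For a Poisson process $N$ of rate $\lambda$, we have $\E\int f(s,N)N(\mathrm ds)=\lambda\int\E f(s,N+\delta_s)\dd s$ whenever the left side converges absolutely.
\end{enumerate}
Here $C_n$ depends only on $n$.

\subsection{Analysis of the race}

By (H1), the $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$. Let $\cA(v)=\int_0^ve^{W(u)-u/2}\dd u$. Brownian scaling gives
\begin{equation}\label{eq:scale}
\P(\tau_j\le t)=\P\big(\cA(\sigma_j^2t)\ge e^{L_j}\big),\qquad L_j=\log\frac{\alpha\sigma_j^2}{\chi p_j(0)}=(1-a)\ell+O(1).
\end{equation}
Given the Brownian bridge on $[0,v]$, the variable $\cA(v)$ is strictly increasing in $W(v)$, so it has no atoms. Hence $\P(\tau_j\le t)$ is continuous in $t$, and finite explosion times are almost surely distinct.

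\begin{lemma}\label{lem:tail}
If $v\to\infty$ and $L/v+1/2\to g\in(1,\infty)$, then
\[
\P\big(\cA(v)\ge e^L\big)=(1+o(1))\frac{\psi(g)}{\sqrt v}e^{-\Phi(L,v)},
\]
where
\[
\Phi(L,v)=\frac{(L+v/2)^2}{2v},\qquad\psi(g)=\frac{2^g\,\Gamma(g-1)}{\sqrt{2\pi}\,g\,\Gamma(2g-1)}.
\]
\end{lemma}

\begin{proof}
Put $\mu=L/v$. Condition on $W(v)-v/2=L-z$ and reverse time. Then $\cA(v)=e^{L-z}U_z$, where $U_z=\int_0^v\exp(B(u)-(\mu-z/v)u)\dd u$ and $B$ is a Brownian bridge from $0$ to $0$ of length $v$. Inserting the Gaussian density of the endpoint gives
\[
\P\big(\cA(v)\ge e^L\big)=\frac{e^{-\Phi(L,v)}}{\sqrt{2\pi v}}\int_\R e^{(\mu+1/2)z-z^2/(2v)}\,\P(U_z\ge e^z)\dd z.
\]
Realise the bridge as $B(u)=W'(u)-uW'(v)/v$ with a Brownian motion $W'$. Since $W'(u)/u\to0$, for each $z$ the variable $U_z$ converges almost surely to $U=\int_0^\infty e^{W'(u)-(g-1/2)u}\dd u$.

To dominate the integrand, fix $0<\eta<\min\{1,(g-1)/2\}$ and put $z_0=\log(1/\eta)$. Then
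\[
\log U_z\le z_0+\sup_{u\le v}\big(B(u)-(\mu-\eta-z/v)u\big).
\]
The process in brackets is a bridge from $0$ to $y=z-(\mu-\eta)v$. Its maximum exceeds $x\ge\max\{0,y\}$ with probability $e^{-2x(x-y)/v}$. For $z\ge z_0$ and large $v$, it follows that
\[
\P(U_z\ge e^z)\le\exp\big(-2(z-z_0)(\mu-\eta-z_0/v)\big).
\]
Since $2(\mu-\eta)-(\mu+1/2)\to g-1-2\eta>0$, dominated convergence applies. The integral tends to $\E[U^g]/g$, which (T1) evaluates.
\end{proof}

By passing to subsequences, the lemma holds uniformly for $L/v+1/2$ in compact subsets of $(1,\infty)$. For each fixed $v>0$ we obtain, uniformly in $j$,
\begin{equation}\label{eq:rate}
\P\big(\sigma_j^2\tau_j\le v\ell\big)=d^{-I(v)+o(1)},\qquad I(v)=\begin{cases}\Phi(1-a,v),&v<2(1-a),\\1-a,&v\ge2(1-a).\end{cases}
\end{equation}
The first case is the lemma. In the second case, the lower bound follows from monotonicity in $v$, and the upper bound from Markov's inequality and $\E\cA(v\ell)=v\ell$. The function $I$ is continuous, and strictly decreasing on $(0,2(1-a)]$.

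\begin{proof}[Proof of Proposition \ref{prop:law}]
Put $L=(1-a)\ell$, $v_*=2\ell/\gamma^2$ and $s_j=\log(\sigma^2/\sigma_j^2)\ge0$. At the point $(L,v_*)$,
\[
\Phi=\ell,\qquad\partial_L\Phi=L/v_*+1/2=\gamma,\qquad\partial_v\Phi=-\nu.
\]
The second derivatives are $O(1/\ell)$ near this point, and $\nu v_*=\sqrt a\,\ell$. Let $u=O(\log\ell)$ and $s_j\le\ell^{-2/3}$. Then $(v_*+u)e^{-s_j}=v_*+u-v_*s_j+o(1)$, which is within $O(\ell^{1/3})$ of $v_*$. Taylor's formula gives
\[
\Phi\big(L_j,(v_*+u)e^{-s_j}\big)=\ell+\gamma(L_j-L)-\nu u+\sqrt a\,\ell s_j+o(1).
\]
By \eqref{eq:scale} and Lemma \ref{lem:tail}, uniformly over these $j$,
\begin{equation}\label{eq:mu}
\P(\sigma^2\tau_j\le v_*+u)=(1+o(1))\mu_je^{\nu u},\qquad\mu_j:=\frac{\psi(\gamma)}{d\sqrt{v_*}}\Big(\frac{\chi\,d\,p_j(0)}{\sigma^2}\Big)^\gamma e^{-\sqrt a\,\ell s_j}.
\end{equation}
Define $\mu_j$ by this formula for all $j$, and let $\mu=\sum_j\mu_j$. Then $\pi_j=\mu_j/\mu$. The hypothesis gives $c\ell^{-C_0-1/2}\le\mu\le C\ell^{-1/2}$, and $\mu\ge c\ell^{-1/2}$ if all $\sigma_j$ are equal. Thus $v_d:=v_*-\nu^{-1}\log\mu$ has the stated form, and $\max_j\pi_j\to0$.

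Fix $x$ and consider an index with $s_j>\ell^{-2/3}$. Since $\cA$ is increasing, replacing the time $(v_d+x)e^{-s_j}$ in \eqref{eq:scale} by $(v_d+x)\exp(-\ell^{-2/3})$ can only increase the probability. So both $\P(\sigma^2\tau_j\le v_d+x)$ and $\pi_j$ are at most $d^{-1}\ell^C\exp(-\sqrt a\,\ell^{1/3})=o(1/d)$. Together with \eqref{eq:mu},
\[
\sum_j\big|\P(\sigma^2\tau_j\le v_d+x)-\pi_je^{\nu x}\big|\to0.
\]
Take any sets $\mathcal J_d\subseteq[d]$, and pass to a subsequence along which $\sum_{j\in\mathcal J_d}\pi_j\to\varpi$. By independence,
\[
\P\Big(\sigma^2\min_{j\in\mathcal J_d}\tau_j>v_d+x\Big)\to\exp(-\varpi e^{\nu x}).
\]
The choice $\mathcal J_d=[d]$ gives the law of $\tau$. In general, apply the increasing map $t\mapsto\exp(\nu(\sigma^2t-v_d))$ to the minima over $\mathcal J_d$ and over its complement. The images converge in law to independent exponential variables with rates $\varpi$ and $1-\varpi$, where rate zero means the value $\infty$. Hence $\P(J^*\in\mathcal J_d)\to\varpi$. As the sets were arbitrary, this is convergence in total variation.
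\end{proof}

The next two results need no condition on the profile of the variances.

\begin{lemma}\label{lem:shift}
There is a constant $\beta>0$ such that, uniformly in $j\in[d]$, $t\ge0$ and $y\in(0,1]$,
\begin{align}
\P(A_j(t)\ge y)&\le(1+o(1))\,y^{-\beta}\big(\P(\tau_j\le t)+d^{-2}\big),\label{eq:shift1}\\
\P(\tau_j\le t+2)&\le C\big(\P(\tau_j\le t)+d^{-2}\big).\label{eq:shift2}
\end{align}
\end{lemma}

\begin{proof}
Let $c_1=(1-a)/5$, so that $g_j(0)\le d^{-4c_1}$. Let $s=c_2\ell$, where $c_2>0$ is so small that the event $\Omega_j=\{\sup_{u\le s}\sigma_j|W_j(u)|\le c_1\ell\}$ has probability at least $1-d^{-2}$. On $\Omega_j$ we have $A_j(s)\le d^{-2c_1}$.

If $y<d^{-c_1}$, then \eqref{eq:shift1} is trivial for $\beta\ge2/c_1$. Otherwise put $z=-\log(y-d^{-2c_1})\in(0,2c_1\ell]$, so that $e^z=(1+o(1))/y$. On $\Omega_j\cap\{A_j(t)\ge y\}$ we have $t>s$ and $A_j(t)-A_j(s)\ge e^{-z}$. Adding $z\min\{u/s,1\}$ to $\sigma_jW_j(u)$ therefore produces a path with $A_j(t)\ge1$. By the Cameron--Martin formula,
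\[
\P(A_j(t)\ge1)\ge\E\Big[\ind_{\Omega_j\cap\{A_j(t)\ge y\}}\exp\Big(-\frac{zW_j(s)}{\sigma_js}-\frac{z^2}{2\sigma_j^2s}\Big)\Big]\ge e^{-\beta z}\big(\P(A_j(t)\ge y)-d^{-2}\big),
\]
provided that $\beta\ge2c_1/(c_2\sigma_j^2)$. This proves \eqref{eq:shift1}.

For \eqref{eq:shift2}, write $A_j(t+2)=A_j(2)+e^XA_j'(t)$, where $X=\sigma_jW_j(2)-\sigma_j^2$ and $A_j'$ is a copy of $A_j$ independent of $X$. We have $\P(A_j(2)\ge1/2)\le d^{-2}$. Given $X$, apply \eqref{eq:shift1} to $A_j'$ with $y=\min\{1,e^{-X}/2\}$, and use $\E e^{\beta X}\le C$.
\end{proof}

From now on, $\theta=\beta+2$.

\begin{proposition}\label{prop:good}
For every $\eps\in(0,1)$ there are a constant $C_1\ge1$, deterministic times $t_1\le C\ell$, and events $\Theta$ of probability at least $1-4\eps$ on which
\begin{enumerate}[(a)]
\item $\tau\le t_1$;
\item $\sum_j(g_j^*)^\theta\le C_1$, where $g_j^*=\sup_{t\le t_1+1}g_j(t)$;
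\item $A_j(\tau)\le1-1/C_1$ for all $j\ne J^*$;
\item $g_{J^*}(t)\ge1/C_1$ whenever $1/2\le A_{J^*}(t)\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\eps$. Each part discards an event of probability at most $\eps$.

(a) By \eqref{eq:rate} with $v=2$, we have $\sum_j\P(\tau_j\le C\ell)\to\infty$. So there is $t_1\le C\ell$ with $\sum_j\P(\tau_j\le t_1)=\log(1/\eps)$. By independence, $\P(\tau>t_1)\le\eps$.

(b) After $g_j$ reaches a level $y$, the integral $A_j$ gains at least $cy$ in one unit of time with probability at least $1/2$. For $y\le1$, Lemma \ref{lem:shift} therefore gives
\[
\sum_j\P(g_j^*\ge y)\le2\sum_j\P\big(A_j(t_1+2)\ge cy\big)\le Cy^{-\beta}.
\]
Thus $\E\sum_j\min\{g_j^*,1\}^\theta\le C$. Since $g_j$ is a positive continuous martingale starting below $1$, we also have $\P(g_j^*\ge y)\le\P(g_j^*\ge1)/y$ for $y\ge1$. Thus $\max_jg_j^*=O_\P(1)$. These two bounds give (b).

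(c) Let $\tau\le t_1$ and $j\ne J^*$. Then $A_j(\tau)<1$, and $\tau$ equals $\min_{i\ne j}\tau_i$, a variable independent of $W_j$. For $\delta\in(0,1)$, the probability that $\tau\le t_1$ and some $j\ne J^*$ has $A_j(\tau)\ge1-\delta$ is therefore at most
\[
\sum_j\sup_{t\le t_1}\P\big(1-\delta\le A_j(t)<1\big)\le\big((1-\delta)^{-\beta}-1\big)\log(1/\eps)+o(1),
\]
by \eqref{eq:shift1}. This is below $\eps$ for small $\delta$.

(d) Let $\tau_j'$ be the time at which $A_j$ reaches $1/2$. By \eqref{eq:shift1}, $\sum_j\P(\tau_j'\le t_1)\le C$. Given the past at $\tau_j'$, the event $\{\tau_j'+s<\tau_j<\infty\}$ has probability at most
\[
\sup_{y>0}\P\big(\cA(\sigma_j^2s)<y\le\cA(\infty)\big).
\]
This tends to zero as $s\to\infty$. Indeed, $\cA(\infty)$ is finite with a continuous law by (T1), so the distribution functions converge uniformly. Choose $s$ large, and then $C'$ large. Outside an event of probability $\eps$, every $j$ with $\tau_j'\le t_1$ then has two properties: either $\tau_j\le\tau_j'+s$ or $\tau_j=\infty$, and $\log g_j$ oscillates by at most $C'$ on $[\tau_j',\tau_j'+s]$. For $j=J^*$, the function $\chi g_j$ has integral $1/2$ over $[\tau_j',\tau_j]$. Hence $g_j\ge e^{-C'}/(2\chi s)$ on this interval.
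\end{proof}

\subsection{Proof of Theorem \ref{thm:race}}

We first treat the final growth of the leader. In the next lemma the chain starts from a general state.

\begin{lemma}\label{lem:take}
Let $\kappa,R,C_2>0$ and $0<\eps<\eps_0/2$. There are constants $K,C_3$ with the following property. If $\q(0)$ is $\kappa$-diffuse, $q_J(0)\ge K\alpha$ and $\sum_{j\ne J}(q_j(0)/\alpha)^\theta\le C_2$, then, with probability at least $1-4\eps$,
\[
\alpha^2k_R\le\eps,\qquad J_R=J,\qquad\max_{k\le k_R}\max_{j\ne J}q_j(k)\le C_3\alpha,\qquad\Big|\sum_{j\ne J}q_j(k_R)-1\Big|\le2\eps.
\]
\end{lemma}

\begin{proof}
Put $C_3=(2C_2/\eps)^{1/\theta}$ and
\[
V(k)=\sum_{j\ne J}\big(q_j(k)/\alpha\big)^\theta,\qquad U(k)=\sum_{j\ne J}|q_j(k)-q_j(0)|.
\]
We choose constants $\delta\le\eps$, $K_0$ and $K$ below, in this order. Let $\rho$ be the first $k$ at which one of the following holds:
\begin{equation}\label{eq:stops}
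q_J(k)\ge R,\qquad V(k)\ge C_3^\theta,\qquad U(k)\ge\eps,\qquad q_J(k)\le K_0\alpha,\qquad k=\lfloor\delta\alpha^{-2}\rfloor.
\end{equation}
It suffices to show that each of the last four conditions holds at $\rho$ with probability at most $\eps$.

Let $k<\rho$. Then $\|\q(k)\|_1\le R+3$. For every $j$,
\[
q_j(k)\ind_{\{q_j(k)\le2q_j(0)\}}\ge q_j(0)-|q_j(k)-q_j(0)|.
\]
Summing over the synapses that are small at time zero gives $s_{\kappa/2}(\q(k))\ge1-d^{-\kappa}-\eps$. Thus $\q(k)$ is $(\kappa/2,R+3)$-regular, and (H2) applies.

For $j\ne J$ we have $q_j(k)\le C_3\alpha$. By (H2) and Taylor's formula, there is a constant $C'$, independent of $\delta$, $K_0$ and $K$, such that
\[
\big|\E_{\q(k)}(1+\alpha D_j)^n-1\big|\le C'\alpha^2\qquad\text{for }n\in\{1,2,\theta\}.
\]
Let $C'\delta\le1/2$. Then $\E V(\rho)\le2C_2$, so the second condition has probability at most $\eps$. The ratio $r_j=q_j(\rho)/q_j(0)$ satisfies $\E r_j^2\le1+2C'\delta$ and $\E r_j\ge1-C'\delta$. Hence $\E(r_j-1)^2\le4C'\delta$ and $\E U(\rho)\le4\sqrt{C'\delta}$. For small $\delta$, the third condition has probability at most $\eps$.

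For large $K_0$, (H2) gives $\E_{\q(k)}D_J\ge cq_J(k)$ when $k<\rho$. Use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and enlarge $K_0$ if necessary. Then
\[
\E_{\q(k)}\Big[\frac\alpha{q_J(k+1)}\Big]\le\frac\alpha{q_J(k)}-c\alpha^2+\frac{C\alpha^2}{K_0}\le\frac\alpha{q_J(k)}-\frac{c\alpha^2}2.
\]
Optional stopping yields $\E[\alpha/q_J(\rho)+c\alpha^2\rho/2]\le1/K$. The last two conditions in \eqref{eq:stops} thus have probabilities at most $K_0/K$ and $4/(c\delta K)$. Both are below $\eps$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:race}]
\emph{Step 1: the coupling.} Put $\bZ(k)=\bZ(\omega_k)$. For each $j$, apply (T2) to the variables $\alpha Z_j(k)$, $k\le\ell^2\alpha^{-2}$, and extend the Gaussian partial sums to a process $\sigma_jW_j$. Given $(\omega_k)_k$, draw the $W_j$ independently from their conditional laws given $(Z_j(k))_k$. By (H1), the $W_j$ are then independent Brownian motions. Moreover,
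\begin{equation}\label{eq:kmt}
\P\Big(\max_j\max_{k\le\ell^2\alpha^{-2}}\Big|\alpha\sum_{i<k}Z_j(i)-\sigma_jW_j(\alpha^2k)\Big|>\sqrt\alpha\Big)\le Cd\,\ell^2\alpha^{n/2-2},
\end{equation}
which tends to zero if $n$ is large.

Fix $0<\eps<\eps_0/2$, and take $t_1,C_1,\Theta$ from Proposition \ref{prop:good}. Put
\[
\kappa=\min\Big\{\frac a{6\theta},\frac{1-a}5\Big\},\qquad N=\lceil t_1\alpha^{-2}\rceil,\qquad h_j(k)=\chi\alpha\sum_{i<k}q_j(i).
\]
The state $\q(0)$ is $\kappa$-diffuse, and $N\alpha^2\le C\ell$. Fix $M$ with $e^M>4C_1$. Let $\rho$ be the first $k$ at which
\begin{equation}\label{eq:stops2}
\max_jh_j(k)\ge M,\quad\text{or}\quad k=N,\quad\text{or}\quad\max_jq_j(k)>d^{-3\kappa},\quad\text{or}\quad\q(k)\text{ is not $\kappa$-diffuse.}
\end{equation}
This is a stopping time of the chain, and $h_j(\rho)\le M+1$ for all $j$. In Steps 2 to 4, the generic constant $C$ may depend on $\eps$ and $M$.

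\emph{Step 2: separating noise and drift.} We claim that
\begin{equation}\label{eq:factor}
q_j(k)=(1+o_\P(1))\,\alpha\,g_j(\alpha^2k)\,e^{h_j(k)},\qquad\text{uniformly in $j$ and $k\le\rho$}.
\end{equation}
Let $X_j(k)=\log(1+\alpha D_j(k))-\alpha Z_j(k)$. For $k<\rho$, (H1)--(H3) and the Cauchy--Schwarz inequality give $\E_{\q(k)}D_j^2=\sigma_j^2+O(d^{-c})$. By Taylor's formula,
\begin{gather*}
\E_{\q(k)}X_j=(1+o(1))\chi\alpha q_j(k)-\tfrac12\alpha^2\sigma_j^2+O(\alpha^2d^{-c}),\\
\E_{\q(k)}X_j^2\le C\alpha^2d^{-c},\qquad\E_{\q(k)}|X_j|^n\le C\alpha^n.
\end{gather*}
For $k\le\rho$, the first $k$ conditional means sum to $h_j(k)-\sigma_j^2\alpha^2k/2+o(1)$. By (T3), the maximum over $j$ and $k\le\rho$ of the centred sums has $n$th moment at most $Cd\big((\ell d^{-c})^{n/2}+\ell\alpha^{n-2}\big)$. This tends to zero for large $n$. Together with \eqref{eq:kmt}, it proves \eqref{eq:factor}.

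In Steps 3 and 4 we work on $\Theta$ and discard events of probability $o(1)$.

\emph{Step 3: the state stays diffuse.} By \eqref{eq:factor}, $q_j(k)\le C\alpha g_j^*$ for $k\le\rho$. Let $\mathcal L=\{j:g_j^*>d^{-5\kappa}\}$. Property (b) and $5\kappa\theta<a$ give
\[
\sum_{j\in\mathcal L}\max_{k\le\rho}q_j(k)\le C\alpha\,d^{5\kappa(\theta-1)}\sum_j(g_j^*)^\theta\le d^{-5\kappa}.
\]
For $j\notin\mathcal L$ we have $q_j(k)\le C\alpha d^{-5\kappa}$, so these synapses are small. Consequently, $\max_jq_j(\rho)\le d^{-5\kappa}$ and $\|\q(\rho)\|_1-s_\kappa(\q(\rho))\le d^{-5\kappa}$.

It remains to control $\|\q(\rho)\|_1-1=\alpha\sum_{k<\rho}\q(k)^\top\bD(k)$. For $k<\rho$ we have $\|\q(k)\|^2\le2d^{-3\kappa}$, on the whole probability space. By (H2), the martingale part has second moment at most $C\ell d^{-3\kappa}$, and is thus $o_\P(d^{-\kappa})$. The compensator is at most
\[
C\alpha\sum_{k<\rho}\big(\|\q(k)\|^2+\alpha d^{-2\kappa}\big)\le C\sum_{j\in\mathcal L}h_j(\rho)\max_{k\le\rho}q_j(k)+CN\alpha^2d^{-2\kappa}=o(d^{-\kappa})
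\]
in absolute value. Hence $\q(\rho)$ is $\kappa$-diffuse, and neither of the last two conditions in \eqref{eq:stops2} holds at $\rho$.

\emph{Step 4: identifying the leader.} By a Gaussian union bound, the largest oscillation of any $\log g_j$ on any interval $[\alpha^2k,\alpha^2(k+1)]$, $k<N$, is $o_\P(1)$. The increments of $h_j$ before $\rho$ are at most $\chi\alpha$. So \eqref{eq:factor} gives, for $k<\rho$,
\[
e^{-h_j(k)}-e^{-h_j(k+1)}=(1+o(1))\chi\alpha q_j(k)e^{-h_j(k)}=(1+o_\P(1))\big(A_j(\alpha^2(k+1))-A_j(\alpha^2k)\big).
\]
Summing over $k$ yields, uniformly in $j$,
\begin{equation}\label{eq:ode}
1-e^{-h_j(\rho)}=(1+o_\P(1))A_j(\alpha^2\rho).
\end{equation}
As $h_j(\rho)\le M+1$, all $A_j(\alpha^2\rho)$ are below $1$. Thus $\alpha^2\rho<\tau\le t_1$ and $\rho<N$. The only remaining possibility in \eqref{eq:stops2} is that $h_j(\rho)\ge M$ for some $j$. For this $j$, \eqref{eq:ode} gives $A_j(\alpha^2\rho)\ge1-2e^{-M}$, and property (c) forces $j=J^*$. Property (d) and \eqref{eq:factor} now give
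\begin{equation}\label{eq:lead}
q_{J^*}(\rho)\ge\frac{e^M}{2C_1}\,\alpha,\qquad0\le\tau-\alpha^2\rho\le\frac{2C_1}\chi e^{-M}.
\end{equation}
For $j\ne J^*$, property (c) and \eqref{eq:ode} give $e^{h_j(\rho)}\le2C_1$. By \eqref{eq:factor} and (b),
\begin{equation}\label{eq:rest}
\sum_{j\ne J^*}\max_{k\le\rho}\big(q_j(k)/\alpha\big)^\theta\le(3C_1)^\theta C_1=:C_2.
\end{equation}

\emph{Step 5: conclusion.} The constant $C_2$ does not depend on $M$. Take $K$ from Lemma \ref{lem:take}, enlarged so that $K^\theta>C_2$. Choose $M$ so large that $e^M\ge2C_1K$ and $2C_1e^{-M}\le\chi\eps$. By \eqref{eq:lead} and \eqref{eq:rest}, with probability at least $1-4\eps-o(1)$ the state $\q(\rho)$ satisfies the hypotheses of that lemma, its largest coordinate has index $J^*$, and $\rho<k_R$. Apply the lemma using the strong Markov property of the chain at $\rho$. With probability at least $1-8\eps-o(1)$,
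\[
J_R=J^*,\qquad|\alpha^2k_R-\tau|\le\eps,\qquad\max_{k\le k_R}\max_{j\ne J_R}q_j(k)\le C_3\alpha,\qquad\Big|\sum_{j\ne J_R}q_j(k_R)-1\Big|\le2\eps,
\]
and $\tau\le C\ell$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof for Subsection \ref{sec:red}}

\begin{proof}[Proof of Theorem \ref{thm:red}]
For the reduced rule, $D_j$ is bounded and
\[
\E_\q D_j=\E_\q(D_j-Z_j)^2=\frac{q_j}{\|\q\|_1},\qquad\E_\q(\q^\top\bD)^2\le2(1+\sigma^2)\|\q\|^2.
\]
So Assumption \ref{ass} holds with $\chi=1$, $\eps_0=1/2$ and $\sigma_j=\sigma$. Theorem \ref{thm:race} and Proposition \ref{prop:law} give \eqref{eq:gumbel} and the law of $J_R$.

Take $R=6$. By Theorem \ref{thm:race}, $p_{J_R}(k_R)\ge3/4$ with probability tending to one. We now use \cite[Theorem 2.2]{DGS} with a gap of at least $1/2$. In this case it states the following. If $p_J(0)\ge3/4$ and $\alpha\le c$, then there is an event $\Theta'$ of probability at least $1-C\alpha$ such that
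\[
\E\big[\|\p(k)-\e_J\|_1\ind_{\Theta'}\big]\le e^{-\alpha k/64}\qquad\text{for all }k.
\]
Here $c$ and $C$ depend only on the bound for the noise. The right side is summable in $k$, so $\p(k)\to\e_J$ almost surely on $\Theta'$. Restarting at $k_R$, we obtain $\P(\lim_k\p(k)=\e_{J_R})\to1$. This proves \eqref{eq:softmax}.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:if}}

\begin{proposition}\label{prop:if}
The integrate-and-fire rule satisfies Assumption \ref{ass} with $\sigma_j^2$ and $\chi$ from \eqref{eq:ifconst}, and with $\eps_0=(m-S)/(2m)$.
\end{proposition}

\begin{proof}
By the strong Markov property, we may use a fresh family $\omega=(N_1,\dots,N_d)$ of Poisson processes on $(0,\infty)$ in each step. We let $Y_t$ continue after $T$ without a reset. Note that $w_j=mq_j/\lambda_j$ is comparable to $q_j$. The kernel $K_t$ is increasing on $[0,t]$, takes values in $[-1,1]$ and has integral zero. Therefore
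\[
Z_j=\int_{(0,T_0]}K_{T_0}(s)\,N_j(\mathrm ds)
\]
satisfies (H1) with variance $\sigma_j^2$. In Steps 1 to 4, the state is $(\kappa,R)$-regular.

\emph{Step 1: the small synapses provide a steady current.} Let $\cS$ be the set of small synapses, and let $m_\cS=\sum_{i\in\cS}\lambda_iw_i$. Then $m_\cS\ge(m+S)/2$. Put
\[
\eta=\alpha d^{-2\kappa},\qquad\delta=d^{-\kappa/2},\qquad c_0=(m-S)/4,\qquad T_1=2S/c_0>T_0.
\]
By the \emph{input} from a set of synapses during an interval $H$, we mean the sum of $w_iN_i(H)$ over that set. The input from $\cS$ during an interval of length $\eta$ is compound Poisson. It has mean $m_\cS\eta$, jumps at most $C\eta d^{-2\kappa}$, and variance at most $C\eta^2d^{-2\kappa}$. By Bernstein's inequality, it deviates from its mean by more than $\delta\eta$ with probability at most $2\exp(-cd^\kappa)$.

Cover $[0,T_1]$ by a grid of such intervals. We obtain an event $\cE$, with $\P(\cE^c)\le\exp(-cd^\kappa)$, on which the input from $\cS$ during every interval $H\subseteq[0,T_1]$ is within $\delta|H|+C\eta$ of $m_\cS|H|$. Before $T$, the potential leaks at rate at most $S$. So on $\cE$, for $0\le s<t\le\min\{T,T_1\}$,
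\begin{equation}\label{eq:rise}
Y_{t-}-Y_s\ge(m_\cS-S-\delta)(t-s)-C\eta\ge c_0(t-s)-C\eta.
\end{equation}
In particular, $T<T_1$ on $\cE$.

\emph{Step 2: moments.} The potential dominates any copy of itself that is restarted from zero. Hence $\P(T>iT_1)\le\P(\cE^c)^i$ for $i\ge1$. It follows that $\E T\le C$, that $\E[T\ind_{\cE^c}]\le\eta$, and that $N_j((0,T])$ has bounded moments of all orders. Since $|\widetilde D_j|\le N_j((0,T])$, the first bound in (H2) holds. Also, $\E(D_j-\widetilde D_j)^2=O(d^{-n})$ for every $n$. It therefore suffices to prove the remaining bounds for $\widetilde D_j$.

Consider the martingale $M_t=\sum_jq_j(N_j((0,t])-\lambda_jt)$. As $K_T$ has integral zero, $\sum_jq_j\widetilde D_j=\int_{(0,T]}K_T\dd M$ pathwise. Integration by parts bounds the absolute value by $3\sup_{t\le T}|M_t|$. By Doob's inequality, the second moment is at most $36\,\E[T]\sum_j\lambda_jq_j^2$. This is the second bound in (H2).

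\emph{Step 3: the drift and its upper bound.} Fix $j$. Let $T^s$ be the firing time when an extra spike of input $j$ is inserted at time $s$. Then $T^s\le T$, and $s\le T^s$ if and only if $s\le T$. By (T4) and $\int_0^T\varphi(s)\dd s=\int_0^T\varphi(T-s)\dd s$,
\begin{equation}\label{eq:drift}
\E\widetilde D_j=\lambda_j\,\E\int_0^T\big(\varphi(T^s-s)-\varphi(T-s)\big)\dd s.
\end{equation}
The integrand lies in $[0,1]$. We keep the symbol $Y$ for the potential without the extra spike. For $s<T$, the definition of $T^s$ gives
\begin{align}
Y_{T^s}&\ge S-w_je^{-(T^s-s)},\label{eq:above}\\
Y_{T^s-}&\le S-w_je^{-(T^s-s)}\qquad\text{if }T^s>s.\label{eq:below}
\end{align}
Combine \eqref{eq:above} with \eqref{eq:rise} and $Y_{T-}\le S$. On $\cE$,
\begin{equation}\label{eq:upper}
(m_\cS-S-\delta)(T-T^s)\le w_je^{-(T^s-s)}+C\eta.
\end{equation}
Put $x=w_j+\eta$. Then $T-T^s\le Cx$ on $\cE$, and \eqref{eq:drift} gives $0\le\E\widetilde D_j\le Cx$. This is the third bound in (H2).

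\emph{Step 4: the drift of a leader.} Suppose that $w_j\ge2e^{T_1}\max_{i\ne j}w_i$, and fix $s\le S/(4mR)$. Consider the event that $\cE$ holds, $N_j$ has no point in $(0,T_1]$, and the input from the other synapses during $(0,s]$ is at most $S/2$. By independence and Markov's inequality, it has probability at least $e^{-\lambda_jT_1}/2-\P(\cE^c)\ge c$.

On this event, $s<T<T_1$. If $T^s=s$, then $Y_{T^s}\le S/2$. Otherwise, \eqref{eq:below} gives $Y_{T^s}\le S-w_je^{-T_1}/2$, because the jump at $T^s$ comes from another synapse. Since $w_j\le C$, there is a constant $c_1>0$ with
\[
\P\big(s<T,\ T^s\le T_1,\ Y_{T^s}\le S-c_1w_j\big)\ge c.
\]
This last event is determined at the stopping time $T^s$. With conditional probability at least $1/2$, the total input during the following $c_1w_j/(2mR)$ units of time is less than $c_1w_j$. In that case $T-T^s\ge c_1w_j/(2mR)$, and the integrand in \eqref{eq:drift} is at least $cw_j$. Integrating over $s$ gives $\E\widetilde D_j\ge cw_j$. This completes (H2).

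\emph{Step 5: the noise in a diffuse state.} From now on the state is $\kappa$-diffuse. Then
\[
m_\cS=m+O(d^{-\kappa}),\qquad\sum_{i\notin\cS}\lambda_iw_i\le Cd^{-\kappa},\qquad\sum_i\lambda_iw_i^2\le Cd^{-\kappa},\qquad x\le Cd^{-\kappa}.
\]
Doob's inequality for the martingale $e^t(Y_t-\E Y_t)$ gives
\[
\E\sup_{t\le T_1}\big|Y_t-m(1-e^{-t})\big|^2\le Cd^{-\kappa}.
\]
The curve $m(1-e^{-t})$ crosses $S$ at $T_0$ with positive slope. Hence, with probability $1-O(d^{-\kappa/4})$, we have $|T-T_0|\le d^{-\kappa/4}$ and $N_j$ has no point within distance $d^{-\kappa/4}$ of $T_0$. In that case $|\widetilde D_j-Z_j|\le Cd^{-\kappa/4}N_j((0,T_0])$. On the complement, use the Cauchy--Schwarz inequality and the bounded fourth moments. This gives $\E(\widetilde D_j-Z_j)^2\le Cd^{-\kappa/8}$.

\emph{Step 6: the drift in a diffuse state.} We need a lower bound on $T-T^s$ that matches \eqref{eq:upper}. For this we show that the synapses outside $\cS$ contribute little during $[T^s,T]$. By \eqref{eq:above} and \eqref{eq:rise}, there is a constant $C_4$ such that, on $\cE$, $Y_t\ge S-C_4x$ for all $s<T$ and $t\in[T^s,T]$. So every spike of a synapse $i\notin\cS$ in such an interval is counted in
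\[
\Xi=\sum_{i\notin\cS}\min\{w_i,x\}\int_{(0,T]}\ind_{\{Y_{t-}\ge S-C_4x-w_i\}}N_i(\mathrm dt).
\]
By \eqref{eq:rise}, on $\cE$ the potential spends at most $C(y+\eta)$ units of time above $S-y$ before $T$. The integrands in $\Xi$ are predictable, and $\E[T\ind_{\cE^c}]\le x$. Therefore
\[
\E\Xi\le C\sum_{i\notin\cS}\lambda_i\min\{w_i,x\}(x+w_i)\le Cx\sum_{i\notin\cS}\lambda_iw_i\le Cx\,d^{-\kappa}.
\]
Thus the event $\cE'=\cE\cap\{\Xi\le\delta x\}\cap\{|T-T_0|\le d^{-\kappa/4}\}$ has probability $1-o(1)$. On $\cE'$, no counted spike has $w_i\ge x$. So the input from outside $\cS$ during $[T^s,T]$ is at most $\delta x$, for all $s<T$ at once.

For $s<T-Cx$ we have $T^s>s$ by \eqref{eq:upper}. Then \eqref{eq:below} and $Y_T\ge S$ give, on $\cE'$,
\[
w_je^{-(T^s-s)}\le Y_T-Y_{T^s-}\le(m_\cS+\delta-S+C_4x)(T-T^s)+C\eta+\delta x.
\]
Together with \eqref{eq:upper}, this shows that on $\cE'$, uniformly in $s<T-Cx$,
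\[
T-T^s=\frac{w_je^{-(T_0-s)}}{m-S}+o(w_j)+O(\eta).
\]
Insert this into \eqref{eq:drift}. The remaining values of $s$ contribute $O(x^2)$, the event $\cE\setminus\cE'$ contributes $o(x)$, and $\cE^c$ contributes $O(\eta)$. Since $\varphi'$ is continuous,
\[
\E\widetilde D_j=\frac{\lambda_jw_j}{m-S}\int_0^{T_0}|\varphi'(u)|e^{-u}\dd u+o(w_j)+O(\eta)=(\chi+o(1))q_j+O(\alpha d^{-2\kappa}).
\]
All error terms are uniform in $j$ and in the state. This completes (H3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:if}]
The first part follows from Proposition \ref{prop:if} and Theorem \ref{thm:race}. The second part then follows from Proposition \ref{prop:law}, because $\sigma_j^2$ is a fixed multiple of $\lambda_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
By Proposition \ref{prop:if} and Theorem \ref{thm:race}, we may replace $J_R$ by $J^*$. Let $\sigma_0^2$ be the variance of a slow input, so that a fast input has variance $r\sigma_0^2$. By \eqref{eq:rate}, the expected numbers of slow and fast inputs that explode by time $v\ell/\sigma_0^2$ are
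\[
d^{1-I(v)+o(1)}\qquad\text{and}\qquad d^{b-I(rv)+o(1)}.
\]
The explosions are independent. So a group contains an explosion by that time with probability tending to one if its exponent is positive, and to zero if it is negative.

The first exponent changes sign at $v_0=2(1-\sqrt a)^2$. If $b>I(rv_0)$, then by continuity the second exponent is positive at some $v<v_0$, and a fast input wins. If $b<I(rv_0)$, it is negative at some $v>v_0$, and a slow input wins. Finally, $rv_0\le2(1-a)$ is equivalent to $r\le(1+\sqrt a)/(1-\sqrt a)$, and in that case
\[
I(rv_0)=\frac{\big(1-a+r(1-\sqrt a)^2\big)^2}{4r(1-\sqrt a)^2}=\frac{\big(1+\sqrt a+r(1-\sqrt a)\big)^2}{4r}.
\]
Otherwise $I(rv_0)=1-a$. Hence $I(rv_0)=b^*(a,r)$.
\end{proof}

\end{document}
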